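# IDENTIFYING CELL-TYPE COMPOSITION WITHOUT LABELS IN DONOR–CELL HIERARCHIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cell populations respond to age and disease in two ways: cell types change in abundance, and cells change state within a type. The scPACE model represents both, and its identifiability theorem separates them using observed cell types and a cell-level phenotype. We ask whether they can be separated when neither is observed and the count kernels are arbitrary. Generically they can, because softmax composition creates complex poles and the Gaussian donor-to-cell bridge does not. With $K\ge3$ types, the donor phenotype and one unlabeled cell per donor identify the number of types and their abundance curves among all models with at most $2K-2$ types. This bound is sharp. With two types, the log odds are determined only up to an odd multiple. For large $K$, every equivalent composition with fewer than $K(K+1)/2-1$ types is the true one with an irrelevant label added. This bound is also sharp, and its proof confirms in all large dimensions a formula that Wang, Yue, and Zhou proposed for sums of squares. When donor states are measured exactly, the local minimax rate for estimating composition from $D$ donors is $D^{-1/2}\exp(\Theta(\sqrt{\log D}))$.

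## 1 INTRODUCTION

Mixture models usually treat a covariate as acting on the mixing weights, or on components of a known parametric form. Single-cell cohorts fit neither description. As disease progresses, a cell type may become rarer, and its surviving cells may also express different genes. Both effects alter the count distribution of a randomly sampled cell, but they have different biological meanings.

scPACE (Anonymous, 2027) gives each effect its own pathway. A scalar donor state sets cell-type proportions through a softmax, and it shifts cell states through a Gaussian bridge. The accompanying theorem identifies this hierarchy when cell types, a donor phenotype, and an independent cell phenotype are all observed. Missing labels lie outside that theorem, although they motivate the model.

Removing the labels raises three difficulties. First, every mixture component depends on the donor state, so there is no exclusion restriction. Second, the components have no parametric form and may overlap completely. Third, the number of types is unknown. Without bridge noise the problem is hopeless: every composition fits the data if each type is assigned the pooled count distribution.

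Here, we show that any positive amount of Gaussian bridge noise changes the answer. Within-type count probabilities become entire functions of the donor state, so the poles of the pooled probabilities can only come from the softmax. Identifiability then becomes a divisibility problem for exponential sums. We solve this problem, determine how many types an alternative explanation needs, and give estimation rates.

## 2 RELATED WORK

**Mixtures of experts are identifiable under restrictions on the experts.** Jiang & Tanner (1999) treat generalized linear experts. Nguyen et al. (2023; 2025) give rates for softmax gates with parametric experts, including over-specified fits. Zhao et al. (2026) use a varying-coefficient model for latent cell types in mouse cortex. Our experts are arbitrary Markov kernels applied to a Gaussian perturbation of the covariate.

**Nonparametric mixtures usually need exclusion restrictions or repeated draws.** Henry et al. (2014) use a covariate that moves only the weights. Kitamura & Laage (2018) use additive regression structure. Vandermeulen & Scott (2019) use several draws from one component. None of these is available here, since cells that share a donor need not share a type.

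**Complex singularities can reveal hidden structure.** Fefferman (1994) reconstructed sigmoidal networks from the singularities of their outputs, and we borrow this idea. We combine it with Ritt's (1929) division theorem. The stability argument is related to the extrapolation bounds for entire functions of Batenkov et al. (2019).

**Sparse multiples of a linear form arise in CR geometry.** Suppose $V$ has a negative coefficient and $(u_1+\dots+u_n)V$ has none. Bounding the number of terms in this product is the diagonal case of Ebenfelt's (2017) weak sum-of-squares conjecture. Brooks & Grundmeier (2021) treat $n=3$, and prove the bound $\binom{n+1}2-1$ when exactly one coefficient is negative. Wang et al. (2025a) prove $3n-4$ in general, and $\binom{n+1}2-6$ for quadratic $V$ with $n\ge6$. Wang et al. (2026) prove the weak conjecture, whose bound has order $n^{3/2}$. From computations, Wang et al. (2025b) proposed that the diagonal minimum is $\binom{n+1}2-1$ for $n\ge5$. We prove this for large $n$, in every degree. Our use of orthogonal subspaces follows an idea of Gao & Ng (2023).

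## 3 METHOD

### 3.1 PROBLEM FORMULATION

We fix one batch and let counts take values in a countable set $\mathcal X$. A model $\theta$ with $K$ types generates

$$
\begin{aligned}
&T\sim\mathcal N(0,1),\qquad Y\mid T\sim\mathcal N(\delta+aT,\tau^2),\\
&\Pr(C=k\mid T=t)=\pi_k(t)=\frac{e^{\alpha_k+\beta_kt}}{Z(t)},\qquad Z(t)=\sum_{k=1}^Ke^{\alpha_k+\beta_kt},\\
&S\mid T,C=k\sim\mathcal N(T+m_k,\sigma_k^2),\qquad X\mid S,C=k\sim Q_k(\cdot\mid S).
\end{aligned}\tag{1}
$$

The cells and the donor phenotype $Y$ are independent given $T$. Only $Y$ and the counts are observed. Each $\sigma_k$ is positive, and each $Q_k$ is an arbitrary Markov kernel. This includes the negative-binomial decoder of scPACE. It also allows $X$ to be a single bit, such as the detection of one gene.

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\phi=\phi_1$. For $z\in\mathbb C$, define

$$
F_{k,x}(z)=\int Q_k(x\mid s)\,\phi_{\sigma_k}(s-z-m_k)\,ds,\qquad G_x(z)=\sum_ke^{\alpha_k+\beta_kz}F_{k,x}(z).
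$$

These functions are entire, and

$$
|F_{k,x}(z)|\le e^{(\operatorname{Im}z)^2/(2\sigma_k^2)},\qquad M_x(t):=\Pr(X=x\mid T=t)=\frac{G_x(t)}{Z(t)}.\tag{2}
$$

### 3.2 EQUIVALENCE, GAUGES, AND ASSUMPTIONS

Two models are *equivalent* if they give the same law of $(Y,X)$ for one cell. By Lemma 1 below, they then agree for any number of cells. We use three conventions:

1. The noise level $\tau\ge0$ is known, and $a>0$ orients the donor state.
2. The slopes $\beta_k$ are distinct. Types with equal slopes have a constant abundance ratio and can be merged (Appendix A.1).
3. Two *compositions agree* if their curves $\pi_k$ agree up to a permutation. Equivalently, their normalizers $Z$ differ by a factor $we^{\eta z}$.

**Assumption 1** (Generic truth). The true model has $K\ge2$ types and satisfies the following.

1. At every complex zero $\zeta$ of $Z$, some $x$ has $G_x(\zeta)\ne0$.
2. The differences $\beta_k-\beta_1$, $2\le k\le K$, are linearly independent over $\mathbb Q$.

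The second condition holds for almost all slopes. The first is also generic once a single type responds to its cell state. To see this, suppose $Q_1(x\mid\cdot)$ is not almost everywhere constant. Gaussian convolution is injective, so for each $\zeta$ the value $G_x(\zeta)$ is a nonconstant entire function of $m_1$. Since $Z$ has countably many zeros, only countably many intercepts $m_1$ are excluded. Competing models need not satisfy either condition.

## 4 RESULTS

### 4.1 MULTIPLYING THE NORMALIZER CAN PRESERVE THE LAW

An *exponential sum* is a finite sum $W(z)=\sum_jw_je^{\eta_jz}$ with distinct real exponents and nonzero real coefficients.

If all $w_j$ are positive, we call the composition with normalizer $ZW$ a *dummy extension* of the true one. It gives each cell a second label $J$, with $\Pr(J=j\mid T=t)\propto w_je^{\eta_jt}$, independent of everything else given $T$. The new types are the pairs $(C,J)$, merged when their slopes coincide.

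**Proposition 1** (Exact symmetries). *Let $K\ge2$, and let $W$ be an exponential sum such that $ZW$ has positive coefficients. An equivalent model with normalizer $ZW$ exists in each of the following cases.*

*(a) The coefficients of $W$ are positive.*

*(b) Some probability mass function $q$ satisfies $|Q_k(x\mid s)-q(x)|\le\rho\,q(x)$ for all $k,x,s$. Here $\rho>0$ is a constant depending only on $Z$, $W$, and $\min_k\sigma_k$.*

The condition in (b) does not involve $m_1$, so it is compatible with Assumption 1.

### 4.2 IDENTIFIABILITY OF COMPOSITION

**Theorem 1** (Label-free identifiability). *Let $\theta$ satisfy Assumption 1(1), and let $\widetilde\theta$ be an equivalent model with $\widetilde K$ types. Then $\widetilde Z=ZW$ for an exponential sum $W$. In particular, the true composition is the unique equivalent composition with the smallest slope range $\max_k\beta_k-\min_k\beta_k$.*

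*If Assumption 1(2) also holds, then the following statements hold, with $K_0$ an absolute constant.*

1. *If $K\ge3$ and $\widetilde K\le2K-2$, then $\widetilde K=K$ and the compositions agree.*
2. *If $K\ge K_0$ and $\widetilde K\le\binom{K+1}2-2$, then the composition of $\widetilde\theta$ is a dummy extension of the true one.*
3. *If $K=\widetilde K=2$, then the log odds of $\widetilde\theta$ are an odd integer multiple of the true log odds.*

*All three statements are sharp. An equivalent model with $2K-1$ types always exists. In the setting of Proposition 1(b), $\binom{K+1}2-1$ types suffice for a composition that is not a dummy extension, and any given odd multiple occurs when $K=2$.*

Assumption 1(2) cannot be dropped from statement 1. The normalizer $1+\sqrt2e^z+e^{2z}$ divides $1+e^{4z}$, so two types can imitate three types with equally spaced slopes.

Both thresholds come from the next theorem. We write $|P|$ for the number of terms of a polynomial $P$.

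**Theorem 2** (Sparse nonnegative multiples). *Let $V$ be a real homogeneous polynomial in $n\ge3$ variables, and suppose that $P=(u_1+\dots+u_n)V$ has nonnegative coefficients.*

*(a) If $|V|\ge2$, then $|P|\ge2n-1$.*

*(b) If $V$ has a negative coefficient and $n\ge K_0$, then $|P|\ge\binom{n+1}2-1$. Equality is attained in every degree $\deg V\ge2$.*

Part (a) follows from earlier work (Wang et al., 2025a), and we include a short direct proof. Part (b) is, to our knowledge, new.

### 4.3 ESTIMATION FROM FINITELY MANY DONORS

We observe $D$ independent pairs $(Y,X)$ and take $\delta=0$ and $a=1$ as known. Fix $K\ge3$ and $B,\sigma_0>0$. Let $\mathcal M$ contain the models with

$$
0=\beta_1<\dots<\beta_K\le B,\qquad\alpha_1=0,\qquad|\alpha_k|\le B,\qquad\sigma_k\ge\sigma_0.
$$

Write $\psi=(\alpha_k,\beta_k)_{k\ge2}$ and

$$
d(\theta,\widetilde\theta)=\sup_{x,y}\big|\Pr\nolimits_\theta(X=x,Y\le y)-\Pr\nolimits_{\widetilde\theta}(X=x,Y\le y)\big|.
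$$

Let $\widehat\theta\in\mathcal M$ minimize this distance to the empirical law, to within $1/D$.

**Theorem 3** (Rates). *Let $\theta^*\in\mathcal M$ satisfy Assumption 1, and put $\kappa=\sigma_0^2/\{\sigma_0^2+\tau^2(1+\sigma_0^2)\}$. There are a $d$-ball $\mathcal B\subset\mathcal M$ around $\theta^*$ and a constant $C$ such that*

$$
\sup_{\theta\in\mathcal B}\Pr\nolimits_\theta\Big(|\widehat\psi-\psi|>D^{-\kappa/2}e^{C\sqrt{\log D}}\Big)\to0.\tag{3}
$$

*Suppose also that $c_0q(x)\le Q_k^*(x\mid s)\le q(x)/c_0$ for all $k,x,s$, for some mass function $q$ and $c_0>0$. Then there is $c>0$ such that, for large $D$, every estimator $\bar\psi$ satisfies*

$$
\sup_{\theta\in\mathcal B}\Pr\nolimits_\theta\Big(|\bar\psi-\psi|>D^{-1/2}e^{c\sqrt{\log D}}\Big)\ge\tfrac14.\tag{4}
$$

When $\tau=0$ we have $\kappa=1$, and the bounds match up to the constant in the exponent. The unknown kernels then cost more than any power of $\log D$ and less than any power of $D$.

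## 5 DISCUSSION AND CONCLUSION

The softmax and the Gaussian bridge together separate abundance from state, without marker genes or annotations. An upper bound on the number of types suffices if it is at most $2K-2$. For large $K$, an equivalent composition that is not a dummy extension needs about $K^2/2$ types.

Identifying composition does not identify the kernels. With $W=1$, the construction for Proposition 1(b) keeps every abundance curve but replaces all kernels except two by $q$. Unlabeled data can therefore determine how common each type is without determining how to classify a given cell.

**Limitations.** The results rely on exactly linear logits and an exactly Gaussian bridge. The constants in Theorem 3 depend on the truth and may be large, and we do not claim that (3) is sharp for $\tau>0$. Proposition 1(b) and the lower bound (4) use general kernels, which a fixed decoder architecture may not contain. We have not computed $K_0$, so the formula of Wang et al. (2025b) is not established here for every $n\ge5$. Our estimator is not the variational estimator of scPACE.

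## REPRODUCIBILITY STATEMENT

The paper has no experiments. Beyond textbook facts, the proofs use the theorems of Ritt and Macaulay, stated in Appendices A.2 and B.2.

# A IDENTIFIABILITY OF THE COMPOSITION

### A.1 CONSTRUCTING EQUIVALENT MODELS

Let $\sigma=\min_k\sigma_k$ and $\mathsf Hf(t)=\int f(s)\phi_\sigma(s-t)\,ds$. We can absorb the shift $m_k$ and the excess variance $\sigma_k^2-\sigma^2$ into $Q_k$, so that $F_{k,x}=\mathsf HQ_k(x\mid\cdot)$. This preserves the bound in Proposition 1(b). Types with equal slopes can then be merged by averaging their kernels with weights proportional to $e^{\alpha_k}$.

*Proof of Proposition 1.* For (a), give the pair $(k,j)$ the bridge and kernel of type $k$, and merge equal slopes.

For (b), put $R_{k,x}(s)=Q_k(x\mid s)-q(x)$. Then $|R_{k,x}|\le\rho q(x)$, $\sum_xR_{k,x}=0$, and

$$
G_xW=q(x)ZW+\sum_{j,k}w_je^{\alpha_k}e^{(\eta_j+\beta_k)t}\,\mathsf HR_{k,x}.\tag{5}
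$$

Let $c_-e^{\lambda_-t}$ and $c_+e^{\lambda_+t}$ be the terms of $ZW$ with the smallest and largest exponents. Every $\gamma=\eta_j+\beta_k$ lies in $[\lambda_-,\lambda_+]$. Completing the square gives

$$
e^{bt}\,\mathsf Hf(t)=\mathsf H\big[s\mapsto e^{bs-b^2\sigma^2/2}f(s-b\sigma^2)\big](t).\tag{6}
$$

Apply (6) to $R_{k,x}\mathbb I\{s>0\}$ with $b=\gamma-\lambda_+\le0$, and to $R_{k,x}\mathbb I\{s\le0\}$ with $b=\gamma-\lambda_-\ge0$. In both cases the function in brackets is bounded by $e^{b^2\sigma^2/2}\rho q(x)$. The sum in (5) therefore equals

$$
c_+e^{\lambda_+t}\,\mathsf HR_x^++c_-e^{\lambda_-t}\,\mathsf HR_x^-,\qquad|R_x^\pm|\le C\rho q(x),\qquad\sum_xR_x^\pm=0,
$$

where $C$ depends only on $Z$, $W$, and $\sigma$.

For $\rho\le1/C$, the functions $q(x)+R_x^\pm(s)$ are Markov kernels. Assign them to the two extreme types and assign $q$ to all others, with zero intercepts and bridge variance $\sigma^2$. The resulting model has $\widetilde G_x=G_xW$ and $\widetilde Z=ZW$, so $\widetilde M_x=M_x$. □

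### A.2 DECONVOLUTION AND DIVISION

The following lemma is the donor deconvolution step of Anonymous (2027).

**Lemma 1.** *Two models are equivalent if and only if they have the same $\delta$, $a$, and functions $M_x$.*

*Proof.* The mean and variance of $Y$ determine $\delta$ and $a>0$. Moreover,

$$
\mathbb E\big[e^{i\omega(Y-\delta)}\mathbb I\{X=x\}\big]=e^{-\tau^2\omega^2/2}\int e^{i\omega at}M_x(t)\phi(t)\,dt.
$$

Fourier uniqueness and continuity then determine $M_x$. The converse follows from (1). □

**Ritt's theorem.** *If a quotient of two finite sums $\sum_jc_je^{\lambda_jz}$, with $c_j,\lambda_j\in\mathbb C$, is entire, then it is again such a sum.*

### A.3 PROOF OF THEOREM 1

**Step 1: divisibility.** Lemma 1 and (2) give $\widetilde ZG_x=Z\widetilde G_x$ on $\mathbb R$, and hence on $\mathbb C$. At a zero $\zeta$ of $Z$, choose $x$ with $G_x(\zeta)\ne0$. Then $\widetilde Z/Z=\widetilde G_x/G_x$ is holomorphic near $\zeta$. Thus $W=\widetilde Z/Z$ is entire, and Ritt's theorem applies.

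Group the terms of $W$ by the imaginary parts of their exponents. Multiplication by $Z$ preserves these groups, so only real exponents occur. The coefficients are real because $W$ is real on $\mathbb R$. Exponent ranges add under multiplication, and $W$ has range zero exactly when it has one term. This proves the claim about slope ranges.

**Step 2: reduction to polynomials.** Put $u_k=e^{\alpha_k+\beta_kz}$, and let $\Lambda$ be the additive group generated by the differences $\beta_k-\beta_1$. By Assumption 1(2), distinct Laurent monomials in $u$ of the same total degree have distinct exponents. Those of degree zero have exactly the exponents in $\Lambda$.

Split $W$ according to the cosets of $\Lambda$ and clear denominators. This gives $W=\sum_re^{\gamma_rz}V_r(u)$ with nonzero homogeneous polynomials $V_r$, whose coefficients have the signs of the corresponding coefficients of $W$. Different cosets remain disjoint after multiplication by $Z=u_1+\dots+u_K$. Hence each $P_r=(u_1+\dots+u_K)V_r$ has nonnegative coefficients, and

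$$
\widetilde K=\sum_r|P_r|.
$$

**Step 3: counting types.** Let $K\ge3$. If $V_r$ has one term, then $|P_r|=K$. Otherwise $|P_r|\ge2K-1$ by Theorem 2(a). So $\widetilde K\le2K-2$ forces $W$ to have one term, which proves statement 1. Statement 2 follows from Theorem 2(b).

If $K=\widetilde K=2$, there is one coset, because each $|P_r|\ge2$. Its polynomial is a monomial times $cu_1^e+c'u_2^e$ with $c,c'>0$. This vanishes at $u_1=-u_2$, so $e$ is odd and $c=c'$. Statement 3 follows.

**Step 4: sharpness.** Proposition 1(a) with $W=u_1+u_2$ gives $2K-1$ types. For the second threshold, put $v=u_3+\dots+u_K$ and use

$$
(u_1+u_2+v)(u_1^2-u_1u_2+u_2^2+u_1v)=u_1^3+u_2^3+(2u_1^2+u_2^2)v+u_1v^2.\tag{7}
$$

The right side has $2+2(K-2)+\binom{K-1}2=\binom{K+1}2-1$ terms, all positive. For $K=2$ and odd $e$, take $W=(u_1^e+u_2^e)/(u_1+u_2)$. Proposition 1(b) realizes both examples. □

# B SPARSE NONNEGATIVE MULTIPLES

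This appendix has its own notation. We write $\Sigma=u_1+\dots+u_n$ and $P=\Sigma V$, and $e_i$ denotes the $i$th unit vector.

### B.1 THE LINEAR THRESHOLD

*Proof of Theorem 2(a).* We may assume that no variable divides $V$. Since $|V|\ge2$, its degree is positive. A subscript $i$ denotes the substitution $u_i=0$, so that $P_i=\Sigma_iV_i\ne0$.

**Step 1: a variable that occurs only once.** Some term of $P$ involves $u_i$. Suppose there is only one, say $u_i^eg$ with $g$ free of $u_i$. Substituting $u_i=-\Sigma_i$ gives $P_i=-(-\Sigma_i)^eg$, so $e$ is odd. The value $e=1$ would give $V=g$. Hence $e\ge3$ and $|P|\ge1+\binom{n+1}3\ge2n-1$. From now on we may assume that $|P|\ge|P_i|+2$ for every $i$.

**Step 2: three variables.** Suppose $n=3$ and $|P|\le4$. Then $|P|=4$, and each $P_i$ is a positive multiple of a monomial times $u_j^e+u_k^e$, with $e$ odd. On the projective line $\Sigma=0$, this has a simple zero at $u_i=0$. Since $P$ vanishes on the line, some term of $P$ has degree exactly one in $u_i$.

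Each variable is absent from exactly two terms. With $N=\deg P\ge2$, the monomials of $P$ are therefore, up to permutation,

$$
\{u_1^N,\ u_2^N,\ u_3^N,\ u_1^au_2^bu_3^c\}\qquad\text{or}\qquad\{u_1^N,\ u_2^N,\ u_1^{N-b}u_3^b,\ u_2^{N-c}u_3^c\}.
$$

In the first case $a=b=c=1$ and the pure powers have equal coefficients. Then $P(1,1,-2)<0$, although $\Sigma$ vanishes there. In the second case $N$ and $c$ are odd, so no term has degree one in $u_2$. Both cases are impossible.

**Step 3: induction.** Let $n\ge4$. If some $|V_i|\ge2$, induction gives $|P|\ge(2n-3)+2$.

Otherwise each $V_i$ is a single term. If $P_i$ and $P_j$ share a monomial, then $V_i$ is free of $u_j$, so $V_i=V_j$. Partition the indices according to the value of $V_i$. There are at least two classes, because $\deg V>0$. Different classes contribute disjoint sets of terms to $P$. A singleton contributes $n-1$ terms, and a larger class contributes $n$. Either some class is larger than a singleton or there are $n$ classes, and both cases give $|P|\ge2n-1$. □

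### B.2 A SPARSE PRODUCT HAS A SPARSE QUOTIENT

Let $\mathcal R_s$ be the space of degree-$s$ forms in $p$ variables.

**Macaulay's theorem.** *Among $m$-dimensional spaces $\mathcal F$ of forms of a fixed degree, $\dim\mathcal R_s\mathcal F$ is minimized by the span of the first $m$ monomials in lexicographic order.*

After multiplying by $u_1^2$, we may assume that the degree is at least two. The first $p$ monomials are then a power of $u_1$ times the linear monomials. The first $\binom{p+1}2$ are a power of $u_1$ times the quadratic monomials. A cubic monomial factors as linear times quadratic in at most three ways. For $m\ge1$ we obtain

$$
\dim\mathcal R_1\mathcal F\ge\frac p3\min\Big\{m,\tbinom{p+1}2\Big\},\qquad
\dim\mathcal R_2\mathcal F\ge\frac13\tbinom{p+1}2\min\{m,p\},\qquad
\dim\mathcal R_s\mathcal F\ge\tbinom{p+s-1}s.\tag{8}
$$

A monomial in a lexicographic segment whose last variable is $u_i$ contributes $p-i+1$ new products. Hence

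$$
\dim\mathcal R_1\mathcal F\ge\tbinom{p+1}2+pj-\tbinom{j+1}2\qquad\text{if }m\ge p+j,\quad0\le j\le p-1.\tag{9}
$$

In the rest of this appendix, $n$ is large and all implied constants are absolute. In particular, they do not depend on $\deg V$.

**Lemma 2.** *If $V$ is homogeneous and $|\Sigma V|\le n^2$, then $|V|=O(n)$.*

*Proof.* Let $\mathcal V$ and $\mathcal P$ be the complex spans of the monomials of $V$ and $P$. For $w\in\mathbb C^n$, put $V_w(u)=V(w_1u_1,\dots,w_nu_n)$ and $\langle u,w\rangle=\sum_iu_iw_i$. Then

$$
\langle u,w\rangle\,V_w(u)=P(w_1u_1,\dots,w_nu_n)\in\mathcal P.\tag{10}
$$

For a subspace $U$, let $U^\perp$ be its annihilator and let $\mathcal V_U=\operatorname{span}\{V_w:w\in U\}$. Both $\mathcal V_U$ and the restriction $\mathcal V|_U$ have dimension equal to the rank of the matrix $(w^a)$, indexed by $w\in U$ and the exponents $a$ of $V$.

**Step 1: leading coefficients.** Let $\mathcal F$ be a space of forms of one degree. Let $E$ be a subspace of codimension $q$, given by $y=0$ in linear coordinates $(x,y)$. Write each form as $f=\sum_\nu y^\nu f_\nu(x)$. Let $\mathcal F^s$ consist of the $f\in\mathcal F$ with $f_\nu=0$ for $|\nu|<s$. Let $\mathcal L_s$ be the span of the $f_\nu$ with $f\in\mathcal F^s$ and $|\nu|=s$. Summing over the quotients $\mathcal F^s/\mathcal F^{s+1}$ gives

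$$
\dim\mathcal F\le\sum_{s\ge0}\tbinom{q+s-1}s\dim\mathcal L_s.\tag{11}
$$

We use two pairs $(\mathcal F,E)$, namely $(\mathcal V_U,U^\perp)$ and $(\mathcal V,U)$, with $\dim U=\lfloor n/2\rfloor$. The spaces $\mathcal F^s$ are obtained as images and kernels of finitely many matrices that depend holomorphically on $U$ in local charts. Choose $U$ where all their ranks are locally constant. The spaces then vary continuously near $U$.

**Step 2: tilting the subspace.** Fix a linear form $\ell(x)$ and a nonzero $c\in\mathbb C^q$. Let $E_\epsilon=\{y+\epsilon\ell(x)c=0\}$, and move $U$ accordingly. Every $f\in\mathcal F^s$ is a limit of forms $f_\epsilon$ in the corresponding spaces for $E_\epsilon$. Expanding $f_\epsilon$ in the coordinates $(x,\,y+\epsilon\ell(x)c)$ gives

$$
\epsilon^{-s}f_\epsilon(x,0)\longrightarrow\ell(x)^s\sum_{|\nu|=s}c^\nu f_\nu(x)\qquad(\epsilon\to0).\tag{12}
$$

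**Step 3: the pair $(\mathcal V_U,U^\perp)$.** Here $f_\epsilon$ is a combination of forms $V_w$ with $w\in E_\epsilon^\perp$. Such a $w$ satisfies $\langle u,w\rangle=b\cdot(y+\epsilon\ell(x)c)$ for some $b\in\mathbb C^q$. On $E$, this equals $\epsilon(b\cdot c)\ell(x)$. For $\epsilon\ne0$, (10) gives $\ell\,V_w|_E\in\mathcal P|_E$ when $b\cdot c\ne0$, and then for every $b$ by continuity. Hence $\ell f_\epsilon|_E\in\mathcal P|_E$.

Take the limit (12) and vary $c$ and $\ell$. Since powers of linear forms span $\mathcal R_{s+1}$, we obtain

$$
\mathcal R_{s+1}\mathcal L_s\subset\mathcal P|_E.
$$

The right side has dimension at most $n^2$, and there are $p=\lceil n/2\rceil$ variables. By (8), $\dim\mathcal L_0=O(n)$, $\dim\mathcal L_1=O(1)$, and $\mathcal L_s=0$ for $s\ge2$. Now (11) gives $\dim\mathcal V|_U=\dim\mathcal V_U=O(n)$.

**Step 4: the pair $(\mathcal V,U)$.** Here $f_\epsilon\in\mathcal V$, so (12) gives $\mathcal R_s\mathcal L_s\subset\mathcal V|_U$. By Step 3 and (8), we again have $\dim\mathcal L_0=O(n)$, $\dim\mathcal L_1=O(1)$, and $\mathcal L_s=0$ for $s\ge2$. Equation (11) gives $|V|=\dim\mathcal V=O(n)$. □

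### B.3 THE QUADRATIC THRESHOLD

*Proof of Theorem 2(b).* Equation (7), multiplied by a power of $u_1$, attains the bound. For the inequality we may assume $|P|\le n^2$, so that $|V|=O(n)$ by Lemma 2.

Let $A^+$ and $A^-$ be the sets of exponents of the positive and negative terms of $V$, and let $k=|A^-|\ge1$. An exponent $a+e_i$ with $a\in A^+\cup A^-$ occurs in $P$ unless it receives a negative contribution. At most $nk$ exponents receive one. As in Brooks & Grundmeier (2021), (9) therefore gives

$$
|P|\ge\tbinom{n+1}2+n(j-k)-\tbinom{j+1}2\qquad\text{if }|V|\ge n+j,\quad0\le j\le n-1.\tag{13}
$$

For each $a\in A^-$ and each $i$, nonnegativity of $P$ supplies a *cover* $b(a,i)=a+e_i-e_l\in A^+$ with $l\ne i$. For fixed $a$, these $n$ covers are distinct.

Call two exponents *adjacent* if they differ by some $e_i-e_l$ with $i\ne l$. Two distinct neighbors $a+e_i-e_l$ and $a+e_{i'}-e_{l'}$ of $a$ are adjacent exactly when $i=i'$ or $l=l'$. Every clique is thus an *upper clique* $\{c+e_i:i\in I\}$ or a *lower clique* $\{c-e_i:i\in I\}$, with $c\in\mathbb Z^n$.

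**Step 1: counting covers.** We consider three configurations of $r$ elements of $A^-$.

*Pairwise nonadjacent elements.* If $b(a,i)=b(a',i')$, then $a'-a=e_i-e_l-e_{i'}+e_{l'}$ with no cancellation. This leaves at most two values of $i$. Two elements thus share at most two covers, and

$$
|A^+|\ge rn-r(r-1).\tag{14}
$$

*A lower clique.* For $j\in I$ and $i\ne j$, we have $b(c-e_j,i)-c=e_i-e_j-e_l$ with $l\ne i$. This determines $i$ and leaves at most two values of $j$. Hence

$$
|A^+|\ge r(n-1)/2.\tag{15}
$$

*An upper clique.* For $i\le i'$ in $I$, the cover $b(c+e_i,i')$ differs from both $c+e_i$ and $c+e_{i'}$. Its difference from $c$ therefore has positive part $e_i+e_{i'}$. Fix $i_0\in I$. For $i\notin I$, the positive part of $b(c+e_{i_0},i)-c$ is $e_i$ or $e_i+e_{i_0}$. All these covers are distinct, so

$$
|A^+|\ge\tbinom{r+1}2+n-r.\tag{16}
$$

**Step 2: there are few negative terms.** Since $|A^+|=O(n)$, applying (14) with a large fixed $r$ shows that pairwise nonadjacent subsets of $A^-$ have size $O(1)$.

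Choose a maximal such subset. Every other element of $A^-$ is a neighbor of one of its members. For each member $a$, choose a maximal pairwise nonadjacent subset of the neighbors of $a$ in $A^-$. Each neighbor $a+e_i-e_l$ in $A^-$ shares $i$ or $l$ with an element of this second subset. Hence $A^-$ is a union of $O(1)$ cliques. By (15) and (16), each clique has size $O(\sqrt n)$. Thus $k=O(\sqrt n)$.

**Step 3: conclusion.** Suppose first that $A^-$ is not an upper clique. Then it contains a nonadjacent pair, or it is a lower clique of size at least three. By (14) or (15), $|V|\ge3(n-1)/2$. Taking $j=\lfloor n/3\rfloor$ in (13) gives

$$
|P|\ge\tbinom{n+1}2+\tfrac5{18}n^2-O(n^{3/2}),
$$

which is more than required for large $n$.

If $A^-$ is an upper clique, (16) gives $|V|\ge n+\binom{k+1}2$. For $k=1$, (13) with $j=1$ is the claimed bound. For $k\ge2$, take $j=\lceil3k/2\rceil$, which is at most $\min\{2k,\binom{k+1}2\}$. Then

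$$
|P|\ge\tbinom{n+1}2+\tfrac12nk-k(2k+1)\ge\tbinom{n+1}2
$$

for large $n$. □

# C ESTIMATION RATES

Constants in this appendix may depend on $\theta^*$, $K$, $B$, $\sigma_0$, and $\tau$.

### C.1 A STABLE CONTINUATION LEMMA

**Lemma 3.** *Let $\theta,\widetilde\theta\in\mathcal M$ satisfy $d(\theta,\widetilde\theta)\le\epsilon\le1/e$. Put $L=\log(1/\epsilon)$ and $\Delta_x=\widetilde ZG_x-Z\widetilde G_x$. For every $R$, there is a constant $C_R$ such that*

$$
\sup_x\sup_{|z|\le R}|\Delta_x(z)|\le\epsilon^\kappa e^{C_R\sqrt L}.
$$

*Proof.* Let $H=\phi\Delta_x$ and $\widehat H(\xi)=\int e^{i\xi t}H(t)\,dt$, and put $v=\sigma_0^2/(1+\sigma_0^2)$. By (2),

$$
|H(t+iy)|\le C\phi(t)e^{2B|t|+y^2/(2v)}.
$$

Shifting the contour to $y=v\xi$ gives

$$
|\widehat H(\xi)|\le Ce^{-v\xi^2/2}.\tag{17}
$$

Let $\mu$ be the difference of the two measures $\Pr(X=x,Y\in\cdot)$. For $\lambda=b+i\xi$ with $0\le b\le2B$,

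$$
\int e^{\lambda y}\mu(dy)=e^{\tau^2\lambda^2/2}\int e^{\lambda t}\phi(t)(M_x-\widetilde M_x)(t)\,dt.
$$

On the left, integrate by parts over $|y|\le C\sqrt L$ and use the Gaussian tails of $Y$ outside that interval. This bounds its modulus by $(1+|\xi|)\epsilon e^{C\sqrt L}$. On the real line, $\Delta_x=Z\widetilde Z(M_x-\widetilde M_x)$, and the exponents of $Z\widetilde Z$ lie in $[0,2B]$. Hence

$$
|\widehat H(\xi)|\le(1+|\xi|)\,\epsilon\,e^{C\sqrt L+\tau^2\xi^2/2}.\tag{18}
$$

For $|z|\le R$, Fourier inversion gives $|H(z)|\le\int|\widehat H(\xi)|e^{R|\xi|}\,d\xi$. Use (18) where $\xi^2\le2L/(v+\tau^2)$ and (17) elsewhere. Since $\kappa=v/(v+\tau^2)$ and $\phi$ has no complex zeros, the lemma follows. □

### C.2 PROOF OF THEOREM 3

**Step 1: localization.** Suppose $d(\theta_j,\theta^*)\to0$. By compactness, (2), and Montel's theorem, every subsequence has a further subsequence along which $\psi_j$ converges and each $G_{j,x}$ converges locally uniformly. Lemma 3 shows that the limits satisfy $Z_\infty G_x^*=Z^*G_{\infty,x}$.

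Steps 1–3 of Appendix A.3 use only this identity and the positivity of the coefficients of $Z_\infty$. Since $Z_\infty$ has at most $K$ terms, they give $Z_\infty=Z^*$ under the gauge of $\mathcal M$, and hence $G_{\infty,x}=G_x^*$. Thus $\psi_j\to\psi^*$, and $G_{j,x}\to G_x^*$ locally uniformly.

**Step 2: finitely many poles determine $\psi$ locally.** For each zero $\zeta$ of $Z^*$, choose a count value $x_\zeta$ and a closed disc around $\zeta$. We require that the disc contain no other zero of $Z^*$ and no zero of $G^*_{x_\zeta}$. Integrating over its boundary, define

$$
J_{\zeta,l}(\psi,\widetilde\psi)=\oint z^l\,\frac{\widetilde Z(z)}{Z(z)}\,dz,\qquad l\ge0.
$$

Each $J_{\zeta,l}$ is smooth near $(\psi^*,\psi^*)$ and vanishes when $\widetilde\psi=\psi$.

Suppose a direction $(\dot\alpha,\dot\beta)$ is annihilated by all their $\widetilde\psi$-derivatives at $(\psi^*,\psi^*)$. Then

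$$
h(z)=\frac{\sum_k(\dot\alpha_k+\dot\beta_kz)e^{\alpha_k^*+\beta_k^*z}}{Z^*(z)}
$$

is entire. As a quotient of entire functions of finite order, it has finite order. Outside a vertical strip, one term of $Z^*$ dominates, so $h(z)=O(1+|z|)$ there. The Phragmén–Lindelöf principle extends this bound to the strip, and so $h$ is affine. Comparing coefficients gives $h=\dot\alpha_k+\dot\beta_kz$ for every $k$. Since $\dot\alpha_1=\dot\beta_1=0$, the direction is zero.

Some finite collection $J$ of these functions therefore has an injective $\widetilde\psi$-derivative. It follows that $|J(\psi,\widetilde\psi)|\ge c|\widetilde\psi-\psi|$ near $(\psi^*,\psi^*)$.

**Step 3: the upper bound.** Let $\theta$ and $\widetilde\theta$ be close to $\theta^*$ in $d$, with $d(\theta,\widetilde\theta)\le\epsilon$. By Step 1, $G_{x_\zeta}$ is bounded away from zero on each of the finitely many discs, and $Z$ is bounded away from zero on their boundaries. With $x=x_\zeta$, we have

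$$
\frac{\widetilde Z}Z=\frac{\widetilde G_x}{G_x}+\frac{\Delta_x}{ZG_x}.
$$

The first term is holomorphic on the disc and contributes nothing to $J$. Step 2 and Lemma 3 then give

$$
|\widetilde\psi-\psi|\le\epsilon^\kappa e^{C\sqrt{\log(1/\epsilon)}}.
$$

The events that define $d$ are intervals in a lexicographic ordering of $\mathcal X\times\mathbb R$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $d(\widehat\theta,\theta)\le D^{-1/2}\log D$ with probability tending to one, uniformly in $\theta$. This proves (3).

**Step 4: the lower bound.** Lower $\beta_K^*$ by a small $h>0$, and call the new weights $\widetilde\pi_k$. For $q(x)>0$, put

$$
E_x=\frac1{q(x)}\sum_k(\pi_k^*-\widetilde\pi_k)F_{k,x}^*.
$$

Then $\sum_xq(x)E_x=0$ on $\mathbb R$. On the strip $|\operatorname{Im}z|\le1/B$, every normalizer in $\mathcal M$ satisfies $|Z(z)|\ge\cos(1)\,Z(\operatorname{Re}z)$. We also have $\partial\pi_k/\partial\beta_K=z\pi_k(\mathbb I\{k=K\}-\pi_K)$. Because the slopes are distinct, $|E_x(z)|\le Che^{-c|\operatorname{Re}z|}$ on the strip, uniformly in $x$. A contour shift gives $|\widehat E_x(\xi)|\le Che^{-|\xi|/B}$.

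Let $E_x^\Omega$ be the part of $E_x$ with frequencies in $[-\Omega,\Omega]$. Then $|E_x-E_x^\Omega|\le Che^{-\Omega/B}$ on $\mathbb R$. Dividing by the Fourier transform of the bridge gives real functions $g_{k,x}$ with

$$
E_x^\Omega(t)=\int g_{k,x}(s)\phi_{\sigma_k^*}(s-t-m_k^*)\,ds,\qquad|g_{k,x}|\le Che^{(\sigma_k^*\Omega)^2/2},\qquad\sum_xq(x)g_{k,x}=0.
$$

Choose $\Omega=\sqrt{\log D}/(2\max_k\sigma_k^*)$ and $h=c_1D^{-1/2}e^{\Omega/B}$. Then $g_{k,x}\to0$ uniformly. For large $D$, the functions $\widetilde Q_k(x\mid s)=Q_k^*(x\mid s)+q(x)g_{k,x}(s)$ are therefore Markov kernels. With weights $\widetilde\pi_k$, they give

$$
\widetilde M_x-M_x^*=q(x)(E_x^\Omega-E_x).
$$

Since $M_x^*\ge c_0q(x)$, the $\chi^2$ divergence between the two laws of $(T,X)$ is at most $Cc_1^2/D$. The same bound holds for $(Y,X)$, so $\widetilde\theta\in\mathcal B$ for large $D$. For small $c_1$, the two $D$-sample laws are within total variation $1/2$, while $|\widetilde\psi-\psi^*|=h$. Le Cam's two-point inequality gives (4). □
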